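# Asymptotic behavior of the spin autocorrelation on a bond-diluted hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider diffusion on the largest cluster of the $N$-dimensional hypercube with randomly diluted bonds, the bond version of Campbell's model of glassy relaxation. We determine the decay of the spin autocorrelation $C(t)$ for large $N$. For every fixed mean connectivity $q>1$, with probability tending to one, $-\log[C(t)/C(0)]$ is within constant factors of $t/N$ up to time $N^{3/2}$, of $t^{1/3}$ between $N^{3/2}$ and $N^3$, and of $t/N^2$ afterwards. The last regime uses a known bound on the mixing time. In the critical window, $C(N^3s)$ converges to a deterministic function which starts like a stretched exponential of exponent $1/3$ but has an algebraic tail of order $s^{-2/3}$. For bond dilution, the Kohlrausch exponent $1/3$ thus governs an intermediate range of times above the percolation threshold, while the Kohlrausch law fails at the threshold itself.

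---

Slow relaxation in a glass is often pictured as a random walk in a configuration space from which most moves have been removed. For $N$ Ising spins this space is a hypercube, and the measured quantity is the overlap between the configurations at times $0$ and $t$. In simulations of spin glasses [1] its decay is fitted with a Kohlrausch factor $\exp(-(t/\tau)^\beta)$, with $\beta$ close to $1/3$ near the transition. Campbell [2] proposed a geometrical explanation: dilute the hypercube at random, and identify the transition with the percolation threshold. On a critical cluster in high dimension a walker covers a chemical distance of order $t^{1/3}$. This led to the conjecture that the autocorrelation at the threshold is a stretched exponential with $\beta=1/3$ [2, 3]. Simulations with site dilution, up to $N=28$, have been read as confirming it [3–5].

Analytical work has mostly replaced the hypercube by a sparse random graph, following Bray and Rodgers [6]. The tails of its Laplacian spectrum were studied by Biroli and Monasson [7] and by Fortin [8], whose letter is our starting point. A random graph carries no spins, so these works consider the return probability in place of the autocorrelation. The Lifshitz tail behind the exponent $1/3$ for that quantity has been proved by Khorunzhiy, Kirsch and Müller [9] below the threshold, and by Heydenreich, Müller and Terveer [10] above it.

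On the hypercube itself, the closest result we know is due to Anastos, Diskin, Lichev and Zhukovskii [11]: the giant cluster has mixing time of order $N^2$. This bounds the autocorrelation by $e^{-ct/N^2}$, which gives no decay before time $N^2$. We will see that by then the autocorrelation has already fallen to $\exp(-cN^{2/3})$. The difficulty is that it is an average of signs. Their cancellation must be established to stretched exponential accuracy, at times when the walker has travelled much farther than the diameter of the cube. We obtain it from an exact reflection principle.

The model is the following. Let $Q=\{-1,1\}^N$, with coordinates $x^i$ and Hamming distance $d$. Each bond of $Q$ is open with probability $p$, independently. We write $x\sim y$ when an open bond joins $x$ and $y$, and $\deg x$ for the number of open bonds at $x$. The walker $X_t$ crosses each open bond at rate one, so its distribution obeys the master equation

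$$\frac{dc}{dt}=-Lc,\qquad (Lc)(x)=\sum_{y\sim x}\big(c(x)-c(y)\big).$$

For $p=q/N$, the analogue of the matrix $\mathbf M$ of [8] is $L/q$. The equilibrium autocorrelation on a cluster $\mathcal C$ is

$$\Gamma_{\mathcal C}(t)=\frac1{N|\mathcal C|}\sum_{i=1}^N\ \sum_{x,y\in\mathcal C}x^i\,e^{-tL}(x,y)\,y^i .\tag{1}$$

Let $\mathcal C_1$ be the largest cluster and put $C(t)=\Gamma_{\mathcal C_1}(t)-\Gamma_{\mathcal C_1}(\infty)$. No average over the bonds is taken. By the spectral theorem, $\Gamma_{\mathcal C}$ and $C$ are nonnegative combinations of exponentials $e^{-\lambda t}$ with $\lambda\ge0$. They are therefore nonincreasing and log-convex.

We write "whp" for "with probability tending to one as $N\to\infty$", and $\asymp$ for equality up to constant factors.

**Theorem 1.** *Fix $q>1$ and let $p=q/N$. Then $C(0)\to1$ in probability. There are constants $c,K>0$, depending only on $q$, such that whp, simultaneously for all $t\ge0$,*

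$$e^{-K\psi(t)}\le\frac{C(t)}{C(0)}\le e^{-c\psi(t)},\qquad
\psi(t)=\begin{cases}t/N,& t\le N^{3/2},\\ t^{1/3},& N^{3/2}\le t\le N^3,\\ t/N^2,& t\ge N^3.\end{cases}\tag{2}$$

To describe the threshold, let $\chi(p)$ be the mean size of the cluster of a given site. As in [12], define $p_c$ by $\chi(p_c)=\lambda_02^{N/3}$, with $\lambda_0$ a small constant. Let $(\mathcal T,d_{\mathcal T},\mu,o)$ be Aldous' self-similar continuum random tree [13]. We normalize it as the scaling limit of a critical branching tree of offspring variance one conditioned to survive. Let $\mathcal X_s$ be the Brownian motion on $\mathcal T$ with resistance metric $d_{\mathcal T}$ and speed measure $\mu$, started at $o$. Put $\xi=d_{\mathcal T}(o,\mathcal X_1)$.

**Theorem 2.** *Let $p=p_c(1+O(2^{-N/3}))$. Then, in probability,*

$$\sup_{s\ge0}\big|C(N^3s)-\Phi(s)\big|\to0,\qquad \Phi(s)=\mathbb E\exp(-2\xi s^{1/3}).\tag{3}$$

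*Moreover $0<\mathbb E\xi<\infty$, and*

$$1-\Phi(s)\sim2(\mathbb E\xi)\,s^{1/3}\quad(s\to0),\qquad \Phi(s)\asymp s^{-2/3}\quad(s\ge1).\tag{4}$$

*In particular there is $c>0$ such that whp $\sup_t|C(t)-e^{-(t/\tau)^\beta}|\ge c$ for all $\tau>0$ and $0<\beta\le1$.*

We begin with the upper bound in Theorem 1, which is the main part of the work. The constants $c,K$ depend only on $q$ and may change from line to line, and $N$ is large. We use the classical fact [14] that for fixed $q>1$, whp, $|\mathcal C_1|\ge c2^N$ and all other clusters have $O(N)$ sites. Fix an integer

$$\sqrt N\le\ell\le\delta N,$$

where $\delta\le1$ is a small constant chosen below. Powers of $N$ can then be absorbed into factors $e^{-c\ell}$. Our aim is to bound the autocorrelation by $e^{-c\ell}$ at a time of order $\ell^3$.

Start the walker at a uniform site of $Q$, and let $\mathbb P$ be the joint law of the bonds and the walk. Let $\sigma$ exchange the first two coordinates. It fixes every site of the *mirror* $H=\{x:x^1=x^2\}$, and it changes the sign of $\varphi(x)=x^1-x^2$. The usual reflection principle fails, because the walk may meet the same bonds before and after touching $H$. We therefore reflect only after a long stay in $H$.

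Let $x_0,\dots,x_J$ be the successive sites visited up to time $t$. A *passage* is a pair $a<b$ such that

$$x_a,\dots,x_b\in H,\qquad d(x_a,x_b)\ge2\ell .$$

If there is one, select the passage with smallest $b$, and then smallest $a$. Put $V=\{x_j,\sigma x_j:j\ge b\}$. Let $\mathcal G$ be the event that a passage exists and that $\{x_0,\dots,x_a\}$ is at distance at least $3$ from $V$.

**Lemma 1.** $\mathbb E[\varphi(X_0)\varphi(X_t);\mathcal G]=0$.

*Proof.* Replace $x_j$ by $\sigma x_j$ for $j\ge b$, keeping the holding times $t_j$. This leaves $x_0,\dots,x_b$ and $V$ unchanged. It is therefore an involution of $\mathcal G$, and it reverses the sign of $\varphi(X_0)\varphi(X_t)$. We must check that it preserves the density of the trajectory, which is

$$2^{-N}\,\mathbb E\Big[\mathbf 1\{x_0\sim x_1\sim\dots\sim x_J\}\exp\Big(-\sum_jt_j\deg x_j\Big)\Big].\tag{5}$$

Let $\phi$ equal $\sigma$ on the sites within distance one of $V$, and the identity elsewhere. That set is $\sigma$-invariant, so $\phi$ is a bijection of $Q$. It maps the trajectory to the reflected one.

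Moreover $\phi$ maps the cube neighbors of each $x_j$ onto those of $\phi(x_j)$. For $j\le a$ it is the identity on $x_j$ and its neighbors, and for $j\ge b$ it equals $\sigma$ there. For $a<j<b$ it fixes $x_j$ and its neighbors in $H$, and it either fixes or exchanges the two remaining neighbors.

Thus $\phi$ induces a bijection between the bonds entering (5) for the two trajectories. These bonds are independent and identically distributed, so the densities agree. ∎

It remains to show that $\mathcal G$ is very likely on the giant cluster. For $A\subset Q$ let $\operatorname{vol}A=\sum_{x\in A}\deg x$. Let $\partial A$ be the set of open bonds with exactly one end in $A$, and $\operatorname{ex}A$ the number of sites of $A$ incident to $\partial A$. "Connected" always refers to open bonds.

Call a site $z$ *regular* if every connected $A\ni z$ with $\ell\le|A|\le2^{\epsilon N}$ satisfies

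$$\operatorname{ex}A\ge\epsilon|A|,\qquad\operatorname{vol}A\le|A|/\epsilon .\tag{6}$$

The next lemma is a first moment estimate of a standard kind; compare [15].

**Lemma 2.** *There is $\epsilon\in(0,1/2)$, depending only on $q$, such that a given site is irregular with probability at most $e^{-c\ell}$.*

*Proof.* At most $(eN)^{k-1}$ subtrees of $Q$ with $k$ sites contain $z$, and each is open with probability $p^{k-1}$. Condition on one of them being open, and let $A$ be its set of sites, with $k\le2^{\epsilon N}$. Let $d_A(x)$ count the cube neighbors of $x$ in $A$. The edge-isoperimetric inequality of the cube gives $\sum_{x\in A}d_A(x)\le k\log_2k\le\epsilon Nk$. Hence, for $s>0$,

$$\mathbb Ee^{-s\operatorname{ex}A}\le\prod_{x\in A}\big(e^{-s}+(1-p)^{N-d_A(x)}\big)\le(e^{-s}+e^{-q})^ke^{2q\epsilon k}.$$

Also $\frac12\operatorname{vol}A$ is dominated by $k+\mathrm{Bin}(Nk,p)$, so $\mathbb Ee^{\operatorname{vol}A/2}\le e^{(1+2q)k}$. The probability that (6) fails at size $k$ is thus at most

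$$(eq)^k\Big[(e^{-s}+e^{-q})^ke^{(s+2q)\epsilon k}+e^{(1+2q-1/(2\epsilon))k}\Big].$$

Since $qe^{1-q}<1$, we can choose $s$ large and then $\epsilon$ small so that this is at most $2e^{-ck}$. Sum over $k\ge\ell$. ∎

Call a cluster *large* if it has more than $2^{\epsilon N}$ sites. By (6), a cluster that contains a regular site and has at least $\ell$ sites is large.

The next two lemmas hold for a fixed configuration of bonds. The first uses level sets of a Green function, as in [16].

**Lemma 3.** *Let $z$ be a regular site of a large cluster, and let $z\in D$ with $|D|\le N^{16}$. The mean exit time from $D$, starting at $z$, is at most $K\ell^2$.*

*Proof.* Let $g(y)$ be the mean time spent at $y$ before the exit. Then $Lg=\delta_z$ on $D$ and $g=0$ outside $D$. For $0<a\le\max g$ put $A_a=\{g\ge a\}$.

The sum of $Lg$ over a component of $A_a$ is the total drop of $g$ along the open bonds leaving that component. This is positive, because the cluster is larger than $D$. Hence $A_a$ is connected, it contains $z$, and the drops along $\partial A_a$ add up to one.

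Suppose $|A_a|\ge\ell$, and put $a'=a-2/|\partial A_a|$. By (6), $|\partial A_a|\ge\epsilon^2\operatorname{vol}A_a$. At least half of the drops are at most $2/|\partial A_a|$. Therefore, if $a'>0$,

$$\operatorname{vol}A_{a'}\ge\operatorname{vol}A_a+\tfrac12|\partial A_a|\ge(1+\epsilon^2/2)\operatorname{vol}A_a .$$

Iterate until the level becomes nonpositive. The decrements are bounded by a geometric series, and so $a\le K/|A_a|$.

Let $g_1\ge g_2\ge\cdots$ be the values of $g$. We have shown that $g_k\le K/k$ for $k\ge\ell$. Also $g_k-g_{k+1}\le1$, since no drop exceeds one, and so $g_1\le\ell+K$. The mean exit time is therefore $\sum_kg_k\le\ell(\ell+K)+K\log|D|$. ∎

The second lemma says that a walker which has moved far away does not come back. Its proof combines Virág's decomposition into islands [17] with an exponential weight of Agmon type [18].

**Lemma 4.** *If $z$ is regular and $d(y,z)\ge\ell$, the walk from $y$ hits $z$ by time $N^3$ with probability at most $e^{-c\ell}$.*

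*Proof.* Let $g=(L+N^{-3})^{-1}\delta_z$. Then $g\ge0$, $\sum g=N^3$ and $g(z)\ge1/(N+1)$. The ratio $g(y)/g(z)$ is the Laplace transform of the hitting time at $N^{-3}$. So it suffices to show that $g(y)\le2a$, where $a=e^{-\eta\ell}$ and the constant $\eta\le\epsilon/8$ is fixed below.

Put $D=\{g>a\}$ and $f=(g-a)_+$. We may assume $y\in D$. We have $|D|\le N^3/a\le2^{\epsilon N}$. Summing $(L+N^{-3})g$ over components shows that $D$ is connected and contains $z$. On $D$ we have $Lf\le Lg\le\delta_z$.

Let $\kappa=\epsilon^2/2$, and choose $I\subset D$ maximizing $\kappa\operatorname{vol}I-|\partial I|$. Maximality has two consequences:

- Every component $I'$ of $I$ satisfies $|\partial I'|\le\kappa\operatorname{vol}I'$.
- Every $A\subset D\setminus I$ is joined to the complement of $A\cup I$ by at least $\kappa\operatorname{vol}A$ open bonds.

For $F\ge0$ supported in $D$, write $\mathcal E(F)=\langle F,LF\rangle$ and $\Sigma(F)=\sum_{x\in D\setminus I}F(x)^2\deg x$. Apply the second property to $A=\{F^2>s\}\setminus I$ and integrate over $s>0$. With the Cauchy–Schwarz inequality this gives

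$$\kappa\Sigma(F)\le\sum_{x\in D\setminus I}\sum_{x'\sim x}\big(F(x)^2-F(x')^2\big)_+\le2\sqrt{\Sigma(F)\mathcal E(F)},$$

and hence

$$\Sigma(F)\le4\kappa^{-2}\mathcal E(F).\tag{7}$$

Give length zero to the open bonds inside $I$, and length one to the other open bonds inside $D$. Let $\rho$ be the resulting distance from $z$ within $D$. Take a self-avoiding path $\gamma$ that realizes $\rho(y)$, and let $A$ be the union of $\gamma$ and the components of $I$ which it meets. Then (6) applies to $A$, and

$$\epsilon|A|\le\operatorname{ex}A\le|\gamma\setminus I|+\kappa\operatorname{vol}A\le|\gamma\setminus I|+\epsilon|A|/2 .$$

Consequently

$$\rho(y)\ge\tfrac12|\gamma\setminus I|\ge\epsilon\ell/4.\tag{8}$$

Now take $F=e^{\alpha\rho}f$ with $0<\alpha\le1$. Expanding bond by bond gives

$$\mathcal E(F)=\langle e^{2\alpha\rho}f,Lf\rangle+\sum_{\{x,x'\}}F(x)F(x')\big[2\cosh\big(\alpha(\rho(x)-\rho(x'))\big)-2\big],$$

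where the sum runs over the open bonds inside $D$. The first term is at most $f(z)\le N^3$. Only bonds with an end $x\notin I$ contribute to the sum, and for them we use $F(x)F(x')\le2F(x)^2+(F(x)-F(x'))^2$. The sum is thus at most $2\alpha^2(2\Sigma(F)+\mathcal E(F))$. By (7), this is at most $\mathcal E(F)/2$ for a small constant $\alpha$. Hence $\mathcal E(F)\le2N^3$.

Summing the increments of $F$ along $\gamma$,

$$F(y)\le F(z)+\sqrt{|D|\,\mathcal E(F)}\le3N^3a^{-1/2}.$$

Choose $\eta=\alpha\epsilon/8$. Then (8) gives $f(y)\le3N^3a^{3/2}\le a$, as required. ∎

We next produce passages. For this we construct the walk so that it reveals as little as possible about the bonds. At rate $N$ the walker chooses a uniform direction, *tests* the bond in that direction, and crosses it if it is open. Given the history of the tests, the untested bonds are still independent and open with probability $p$. Every bond known to be open has been crossed.

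For a set $S$ with $|S|\le N^5$ define

$$h(x)=\sum_{s\in S}N^{-d(x,s)/2},\qquad\widehat S=\{h\ge1\}.$$

The set $\widehat S$ contains $S$ and lies within distance $10$ of it, so $|\widehat S|\le N^{16}$. If $d(x,s)=k$, summing the term of $s$ over the cube neighbors of $x$ multiplies it by at most $(k+1)\sqrt N$. Treating $k\le20$ and $k>20$ separately, we get

$$\sum_{y:\,d(x,y)=1}h(y)\le21\sqrt N\,h(x)+N^{-4}.\tag{9}$$

**Lemma 5.** *There are constants $\delta_0,c_0>0$ such that the following holds for small enough $\delta$, with $m=\lfloor\delta_0N\rfloor$. Let $|S|\le N^5$. Condition on a history in which the walker has just jumped from $u$ to $v\notin\widehat S$, all earlier positions being in $\widehat S$. Then the next $m$ jumps contain a passage with probability at least $c_0$.*

*Proof.* Let $\mathbb T$ be the $N$-regular tree with root $o$, labelled so that the bonds at each vertex carry the labels $1,\dots,N$. Reading labels as directions gives a map $\pi:\mathbb T\to Q$ with $\pi(o)=v$. Let $o'$ be the neighbor of $o$ with $\pi(o')=u$. Declare $oo'$ open, and open the other bonds independently with probability $p$. Run the walker on $\mathbb T$ from $o$ for $m$ jumps, and let $R$ be the subtree it visits.

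*Comparison with the cube.* Consider a sequence of tests and outcomes on $\mathbb T$ for which

$$o'\notin R,\qquad\pi\text{ is injective on }R,\qquad\pi(R)\cap\widehat S=\emptyset.\tag{10}$$

The bonds found open project to distinct bonds with both ends outside $\widehat S$. These images have not been tested before.

A bond found closed has an end in $R$. By injectivity, it projects neither to one of those images nor to $uv$. It cannot project to any other bond known to be open, since all of those lie inside $\widehat S$.

Coincidences among closed bonds only increase the probability. So the same sequence is at least as likely on the cube as on the tree. It suffices to find, with probability $c_0$, a walk on the tree that satisfies (10) and whose image contains a passage.

*The unlabelled walk.* The descendants of $o$ form a Galton–Watson tree with offspring law $\mathrm{Bin}(N-1,p)$, and the jumps form a simple random walk. On a Poisson($q$) Galton–Watson tree, the simple random walk has a deterministic speed $2\nu>0$, almost surely on survival [19]. With a vertex $o'$ attached to the root, the walk therefore avoids $o'$ forever and has speed $2\nu$ with some probability $4c_1>0$.

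The two offspring laws differ by $O(1/N)$ in total variation, and at most $m+1$ vertices are visited. Choose $\delta_0\le1/20$ so small that the two walks can be coupled with failure probability at most $c_1$. Whp no visited vertex has degree above $\log N$.

Thus, with probability at least $c_1$, we have $o'\notin R$, all degrees in $R$ are at most $\log N$, and the last vertex $w$ has depth at least $\nu m$. Condition on such an unlabelled walk.

*The labels.* By symmetry, the labelling of $R$ is uniform subject to adjacent bonds, including $oo'$, having different labels. Dropping the constraint due to $oo'$ changes this law by $o(1)$. Along any path, each label is then uniform among those different from the preceding one.

Call a position on a path a *repeat* if its label has occurred earlier on that path. Whp every path in $R$ of length $k\ge1$ has fewer than $2k/5$ repeats:

- For $k\le2$ there are no repeats.
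- For $3\le k\le5$ a violation needs two repeats and has probability $O(N^{-2})$. There are $O(N\log^5N)$ such paths.
- For $6\le k\le m$ a violation has probability at most $2^k(k/(N-1))^{2k/5}=O(N^{-12/5})$. There are $O(N^2)$ paths.

On this event more than $k/5$ labels of each path occur exactly once. So vertices at distance $k$ in $R$ have images at Hamming distance greater than $k/5$. In particular $\pi$ is injective on $R$.

By (9) and $h(v)<1$, a vertex $y$ of depth $k$ satisfies $\mathbb Eh(\pi y)\le(22/\sqrt N)^k+N^{-4}$. There are at most $(\log N)^k$ such vertices in $R$, and at most $m$ in all with $k\ge1$. Markov's inequality gives $\pi(R)\cap\widehat S=\emptyset$ whp.

Finally, call the labels $1$ and $2$ *special*. These are the directions that enter or leave $H$. Reveal the labels one at a time, keeping the revealed part connected. Each is special with conditional probability at most $3/N$, and $(1-3/N)^m\ge1/2$.

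- If $v\in H$, then with probability at least $1/2$ no label of $R$ is special.
- If $v\notin H$, then with probability at least $\lfloor\nu m/2\rfloor\cdot\frac2N\cdot\frac12$ exactly one bond of $R$ is special, and it is among the first $\lfloor\nu m/2\rfloor$ bonds of the path from $o$ to $w$.

In the first case the whole walk projects into $H$. In the second, the part after the last crossing of the special bond does. The ends of this part have tree distance at least $\nu m/2$. On the event of few repeats, their Hamming distance is at least $\nu m/10$, which is at least $2\ell$ if $\delta\le\nu\delta_0/21$. ∎

**Proof of the upper bound in Theorem 1.** Let $\mathcal L$ be the event that $X_0$ lies in a large cluster. We claim that for a suitable constant $K_0$,

$$\mathbb P(\mathcal G\,\triangle\,\mathcal L)\le e^{-c\ell}\qquad\text{at }t=K_0\ell^3.\tag{11}$$

The constant $K_0$ will not depend on $\delta$, so we may decrease $\delta$ to ensure $t\le N^3$.

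Let $\zeta$ be the first time at which the walker is on an irregular site or has made $2N^4$ tests. Given the bonds, its position after any fixed number of tests is uniform. Lemma 2 and a Poisson tail bound therefore give $\mathbb P(\zeta\le N^3)\le e^{-c\ell}$. On $\mathcal G$ the cluster has more than $\ell$ sites, so Lemma 2 also gives $\mathbb P(\mathcal G\setminus\mathcal L)\le e^{-c\ell}$.

For the other direction, set $U_0=0$ and define recursively:

- $S_j$, the set visited up to time $U_j$;
- $T_j$, the first exit time from $\widehat{S_j}$;
- $U_{j+1}$, the time of the $m$-th jump after $T_j$.

Fix the bonds and a starting point in a large cluster. By Lemma 3 and the Markov property, $T_j\wedge\zeta-U_j\wedge\zeta$ exceeds $2kK\ell^2$ with conditional probability at most $2^{-k}$. The next $m$ jumps take a time dominated by a sum of $m\le\ell^2$ independent unit exponentials. Hence, for small $c$,

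$$\mathbb E\Big[\exp\big(c\,(U_{j+1}\wedge\zeta-U_j\wedge\zeta)/\ell^2\big)\,\Big|\,\text{bonds, past}\Big]\le2 .$$

For large $K_0$ it follows that $\mathbb P(\mathcal L,\ U_\ell\wedge\zeta>K_0\ell^3)\le e^{-\ell}$.

Now apply Lemma 5 at the times $T_0,\dots,T_{\ell-1}$, conditioning only on the history. The probability that $U_\ell<\infty$, that $|S_\ell|\le N^5$, and that no passage has occurred by time $U_\ell$ is at most $(1-c_0)^\ell$. So on $\mathcal L$ there is a passage by time $t$, except with probability $e^{-c\ell}$.

Suppose that a passage exists, that $\mathcal G$ fails, and that $\zeta>N^3$. Since $d(x,\sigma x)\le2$, there are $i\le a$ and $j\ge b$ with $d(x_i,x_j)\le4$. The site $z=x_j$ is regular, and one of $x_a,x_b$ is at distance at least $\ell$ from it. Thus the walker is within distance $4$ of $z$, later reaches distance $\ell$ from $z$, and then hits $z$ within time $N^3$. There are at most $2N^4$ choices for the number of tests made at the first of these moments, and then at most $(N+1)^4$ choices for $z$. By the strong Markov property and Lemma 4, the total probability is at most $e^{-c\ell}$. This proves (11).

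The law $\mathbb P$ and the event $\mathcal L$ are invariant under permutations and sign changes of the coordinates. In particular the cross terms in $\varphi(X_0)\varphi(X_t)$ have mean zero on $\mathcal L$. Lemma 1 and (11) then give

$$2\,\mathbb E\Big[2^{-N}\sum_{\mathcal C\text{ large}}|\mathcal C|\,\Gamma_{\mathcal C}(t)\Big]=\mathbb E[\varphi(X_0)\varphi(X_t);\mathcal L]\le4e^{-c\ell}.$$

All terms on the left are nonnegative. By Markov's inequality and a union bound, whp

$$\Gamma_{\mathcal C_1}(K_0\ell^3)\le e^{-c\ell}\qquad\text{for all integers }\sqrt N\le\ell\le\delta N.\tag{12}$$

In particular $C(0)=1-\Gamma_{\mathcal C_1}(\infty)\to1$.

Put $t_0=K_0\lceil\sqrt N\rceil^3$. Monotonicity and (12) give the upper bound in (2) for $t_0\le t\le N^3$. For $t\le t_0$, log-convexity gives

$$C(t)/C(0)\le\big(C(t_0)/C(0)\big)^{t/t_0}\le e^{-ct/N}\le e^{-c\psi(t)}.$$

For $t\ge N^3$, and only there, we use [11, Theorem 1]: whp the lazy simple random walk on $\mathcal C_1$ has mixing time of order $N^2$. Its relaxation time is then $O(N^2)$. Since all degrees are at least one, the spectral gap of $L$ on $\mathcal C_1$ is at least $cN^{-2}$. Hence $C(t)\le C(0)e^{-ct/N^2}$. ∎

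The lower bound comes from dangling chains, as in [6, 9]. To control their overlap with the spins we take them in pairs. This gives exact eigenvectors of the kind found by Kirkpatrick and Eggarter [20].

**Proof of the lower bound in Theorem 1.** Each open bond of $\mathcal C_1$ contributes $4/(N|\mathcal C_1|)$ to $-C'(0)$, and whp there are at most $q2^N$ open bonds. So $-C'(0)\le K/N$, and log-convexity gives $C(t)\ge C(0)e^{-Kt/N}$. This settles $t\le N^{3/2}$.

Let $\log N\le k\le N/4$. An *arm* at $x$ consists of sites $y_1,\dots,y_k$ such that $x,y_1,\dots,y_k$ is an open path, $\deg y_k=1$, and $\deg y_j=2$ for $j<k$. A *fork* at $x$ is a pair of arms at $x$ whose $2k$ bonds have distinct directions. Let $Y_k$ count the sites that carry a fork and lie in a cluster of at least $N^2$ sites. In such a cluster distinct arms are disjoint, since otherwise the cluster would be a path of at most $2k$ sites.

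At a given site there are at least $(N/2)^{2k}$ choices of directions. Each produces a fork with probability at least $p^{2k}(1-p)^{2kN}$. Freezing the two coordinates used by the first bonds of the arms gives a subcube through $x$, of dimension $N-2$, which is disjoint from the arms. By [14], independently of the fork, $x$ has a cluster of at least $N^2$ sites in this subcube with probability at least $c$. A site carries at most $N^2$ ordered forks, so

$$\mathbb EY_k\ge2^Ne^{-Kk}.$$

Changing one bond alters the condition on the cluster size for at most $2N^2$ sites. Otherwise it affects only arms that contain an end of that bond. So it changes $Y_k$ by at most $3N^2$. By the bounded differences inequality, whp $|Y_k-\mathbb EY_k|\le2^{2N/3}$ for all $k$. Hence, for a small constant $\delta_1$, whp $Y_k\ge2^Ne^{-Kk}$ for all $\log N\le k\le\delta_1N$. Whp all the sites counted belong to $\mathcal C_1$.

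Choose one fork at each of these sites, and let $\theta=\pi/(2k+1)$. Define $w(y_j)=\sin j\theta$ on one arm, $w(y_j)=-\sin j\theta$ on the other, and $w=0$ elsewhere. Then $w$ is an eigenvector of $L$ with eigenvalue $2-2\cos\theta\in(0,3/k^2]$. Different forks give eigenvectors with disjoint supports.

If $i$ is the first direction of one arm, the coordinate $y^i$ takes opposite constant values on the two arms. So $|\sum_yy^iw(y)|=\|w\|_1\ge\|w\|_2$. Keeping only these eigenvectors in (1),

$$C(t)\ge\frac{Y_k}{N2^N}\,e^{-3t/k^2}\ge e^{-Kk-3t/k^2}.$$

For $t\ge N^{3/2}$, take $k=\lfloor\delta_1\min(t^{1/3},N)\rfloor$. ∎

We now turn to the threshold. In the window of Theorem 2 it is known [12] that $\chi\asymp2^{N/3}$ and that $2^{2N/3}/|\mathcal C_1|$ is tight. The expansion of $p_c$ in [21] gives

$$p=\frac1{N-1}+O(N^{-3}).\tag{13}$$

Put $r=\lfloor N\log N\rfloor$. Let $B_x$ be the open subgraph on the sites within chemical distance $r$ of $x$. Let $Z_x$ be the number of its *outer* sites, those at distance exactly $r$. Since $Q$ is bipartite, the event that $B_x$ takes a given value depends only on bonds incident to its non-outer sites. By (13) and domination by a branching process,

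$$\mathbb EZ_x\le Np\,((N-1)p)^{r-1}=1+o(1),\qquad\mathbb E|B_x|^2=O(r^3).$$

The following lemma reduces averages over the largest cluster to a local computation.

**Lemma 6.** *Let $G_x\in[0,1]$ be a function of the rooted ball $B_x$, invariant under sign changes of the coordinates. If $\mathbb E[G_xZ_x]\to a$, then the average of $G_x$ over $\mathcal C_1$ tends to $a$ in probability.*

*Proof.* Call $x$ and $y$ *close* if $B_x$ and $B_y$ come within Hamming distance one. The number of close pairs is at most $\sum_{d(u,v)\le1}|B_u||B_v|$. Its mean is $2^NN^{O(1)}=o(2^N\chi)$.

Suppose $x$ and $y$ are connected but not close. Then an open path joins an outer site of $B_x$ to an outer site of $B_y$ and avoids all other sites of both balls. For prescribed values of the balls, the two events specifying them and the existence of this path involve disjoint sets of bonds. Their probabilities therefore multiply.

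Bound the last probability by the sum of the connection probabilities over pairs of outer sites. Summing over $y$, with the shapes of the balls fixed, gives a factor $\chi$ for each such pair. Writing $\bar G_{\mathcal C}$ for the average over $\mathcal C$, we obtain

$$\mathbb E\sum_{\mathcal C}|\mathcal C|^2\,\bar G_{\mathcal C}^{\,2}\le2^N\chi\,\big(a^2+o(1)\big).$$

The same bound holds for $1-G$, with $1-a$ in place of $a$. We also have $\mathbb E\sum_{\mathcal C}|\mathcal C|^2=2^N\chi$ exactly. The identity

$$(\bar G-a)^2=(1-a)\bar G^2+a(1-\bar G)^2-a(1-a)$$

now gives $\mathbb E\sum_{\mathcal C}|\mathcal C|^2(\bar G_{\mathcal C}-a)^2=o(2^{4N/3})$. Keep the term $\mathcal C_1$ and use tightness. ∎

The local computation uses three results on trees. Let $\mathcal K_n$ be Kesten's tree [22] with offspring law $\mathrm{Bin}(n,1/n)$. It is the cluster of the root in the $n$-ary tree when a uniform ray, the spine, is open and the other bonds are open with probability $1/n$. An unconditioned tree with this offspring law exceeds height $k$ with probability at most $K/k$, uniformly in $n\ge2$.

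(a) With distances divided by $N$ and counting measure by $N^2$, $\mathcal K_{N-1}$ converges in law to $\mathcal T$ in the Gromov–Hausdorff-vague topology. The same holds for $\mathcal K_2$, up to constant factors. This is the finite variance case of Duquesne's convergence of contour processes [23, Theorem 1.5], together with the continuity of the coding of trees by contours [24]. The measure $\mu$ has full support, and $(\mathcal T,u\,d_{\mathcal T},u^2\mu)$ has the same law for all $u>0$.

(b) Suppose that random rooted networks, with their resistance metrics and speed measures, converge in law to $\mathcal T$ in this topology. Suppose also that the resistance from the root to the complement of the ball of radius $u$ tends to infinity in probability, as $N\to\infty$ and then $u\to\infty$. Then the associated walks converge in law to $\mathcal X$. This is a special case of Croydon's theorem [25].

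(c) Let $Y_t$ be the continuous time simple random walk on $\mathcal K_2$, started at the root, and let $|y|$ denote depth. Barlow and Kumagai [26, Theorems 1.3 and 1.4] proved that $\mathbb E|Y_t|\le Kt^{1/3}$. They also proved that, for large $t$ and $|y|\le t^{1/3}$, the mean transition density from the root to $y$, given $y\in\mathcal K_2$, is $\asymp t^{-2/3}$.

**Proof of Theorem 2.** Percolate the labelled tree $\mathbb T$ with parameter $p$, now with $\pi(o)=x$. Let $T$ be the first $r$ generations of the cluster of $o$, and $Z$ the size of generation $r$. Then $\mathbb EZ\to1$ and $\mathbb EZ^2=O(r)$.

Explore $T$ breadth first, keeping the root. A child of a kept vertex is *kept* if its image is new, and *rejected* otherwise. Descendants of rejected vertices are not explored. Give each cube bond the state of the first tree bond above it that is examined. This is the breadth first exploration of $B_x$. The kept vertices form a subtree $T'$, which $\pi$ maps to a spanning tree of $B_x$, preserving distances from the root.

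Let $W$ be the sum of the tree distances over all pairs of vertices of $T$ with the same image. The mean number of pairs at distance $k$ is $O(rk)$. Equal images require each label on the connecting path to occur an even number of times, which is impossible for $1\le k<4$.

For $k\ge4$ this has probability $O(N^{-j/2})$, where $j=\min(k,12)$. Indeed, condition on the first $k-j$ labels. At most $j$ labels can have odd count so far. At least half of the last $j$ labels must then be of this kind, or repeat an earlier one among the last $j$. Therefore

$$\mathbb EW=O\big(r(N^{-2}+r^3N^{-6})\big)=O(N^{-1}\log N).$$

There are at most $W$ rejected vertices, and their descendants are independent of the exploration. Hence

$$\mathbb E(Z-Z_x)=O(\mathbb EW)\to0,\qquad\mathbb E|T\setminus T'|=O(r\,\mathbb EW)=O(\log^2N).\tag{14}$$

Write $\omega(x,y)=N^{-1}\sum_ix^iy^i$ for the overlap. After $k\le r$ independent uniform flips its mean is $(1-2/N)^k$, and changing one flip changes it by at most $4/N$. The labels along a path of $\mathbb T$ are such flips, conditioned on consecutive ones being different. That event has probability at least $N^{-2}$. The bounded differences inequality and Markov's inequality thus show that, except with probability $O(N^{-3/2}\log^2N)$,

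$$W\le\sqrt N,\qquad|T\setminus T'|\le N^{3/2},\qquad\max_{y\in T}\big|\omega(x,\pi y)-e^{-2|y|/N}\big|\le N^{-1/4}.\tag{15}$$

Let $\mathbb P^*$ be the law weighted by $Z/\mathbb EZ$. By Cauchy–Schwarz, (15) holds whp under $\mathbb P^*$. By (14), $\mathbb E[G_xZ_x]=\mathbb E^*G_x+o(1)$ for bounded $G_x$.

Under $\mathbb P^*$, the tree $T$ has a uniform open spine and its other bonds are independent. Replacing $p$ by $1/(N-1)$ costs relative entropy $O(N^{-4})$ per vertex by (13), and the mean number of vertices is $O(r^2)$. The extra bond at the root is open with probability $O(1/N)$. So the unlabelled tree $T$ is within $o(1)$, in total variation, of the first $r$ generations of $\mathcal K_{N-1}$.

By (a), $T$ rescales to $\mathcal T$. So does $T'$, because only $o(N^2)$ vertices are removed and $\mu$ has full support.

Each bond of $B_x$ outside the spanning tree comes from a rejected vertex, and closes a cycle whose length is counted in $W$. So all but at most $W$ bonds of $T'$ are bridges of $B_x$. The resistance metric of $B_x$ therefore differs from the metric of $T'$ by at most $\sqrt N$, and it has the same scaling limit.

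To check the remaining condition in (b), consider the first $kN$ bonds of the spine. With probability $1-O(k/u)$, the trees hanging from them do not reach depth $uN$. Then all sites at distance at least $uN$ lie beyond these bonds, and the resistance to them is at least $kN-\sqrt N$.

We may thus apply (b). Dividing resistance by $N$ and mass by $N^2$ divides time by $N^3$. Under $\mathbb P^*$, the depth of the walk on $B_x$ at time $N^3s$, divided by $N$, converges in law to $d_{\mathcal T}(o,\mathcal X_s)$. By scaling this has the law of $s^{1/3}\xi$. Since $r/N\to\infty$, the probability of having reached an outer site tends to zero. By (15), the mean overlap with the starting point tends to $\Phi(s)$.

Apply Lemma 6 to two functions of $B_x$: the mean of $(1+\omega(x,X_{N^3s}))/2$ for the walk on $B_x$, and the probability that this walk reaches an outer site by time $N^3s$. The walks on $B_x$ and on the whole cluster agree until an outer site is reached. Hence $\Gamma_{\mathcal C_1}(N^3s)\to\Phi(s)$ in probability for each $s$.

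We next prove (4). Results (a) and (b) also apply to $Y_t$, whose speed measure, the degree, has the same scaling limit as twice the counting measure. So $t^{-1/3}|Y_t|$ converges in law to a constant multiple of $\xi$. By (c) and Fatou's lemma, $\mathbb E\xi<\infty$.

Generation $k$ of $\mathcal K_2$ has mean size $1+k/2$, and all degrees lie between $1$ and $3$. Summing the density estimate in (c) over $|y|\le ut^{1/3}$ and letting $t\to\infty$ gives

$$\mathbb P(\xi\le u)\asymp u^2,\qquad0<u\le1.\tag{16}$$

The first part of (4) follows by dominated convergence. The second follows from (16) and

$$\Phi(s)=\int_0^\infty e^{-v}\,\mathbb P\big(\xi\le\tfrac12vs^{-1/3}\big)\,dv .$$

In particular $\Phi$ is continuous and decreases from $1$ to $0$. Monotonicity then makes the convergence uniform and forces $\Gamma_{\mathcal C_1}(\infty)\to0$. This proves (3).

Finally, suppose that functions $\exp(-a_js^{\beta_j})$ with $0<\beta_j\le1$ converged uniformly to $\Phi$. Then $a_j\to a=-\log\Phi(1)\in(0,\infty)$. Passing to a subsequence of the $\beta_j$, we would get $\Phi(s)=\exp(-as^\beta)$ for $s>0$, with $\beta\in[0,1]$. This contradicts (4). So $\Phi$ is at positive uniform distance from these functions, and the last assertion follows from (3). ∎

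The two theorems separate two mechanisms which produce the same exponent. At the threshold, $1/3$ is the exponent of anomalous diffusion, and (3) is an average of Kohlrausch functions over the random factor $\xi$. Replacing $\xi$ by its mean gives Campbell's law, which agrees with $\Phi$ to leading order at short times. At long times the average is dominated by walkers that happen to be near their starting point, and the decay is algebraic. Above the threshold, $1/3$ is the exponent of the rare chains of Bray and Rodgers. They do control the spin autocorrelation, but only once it has fallen to $\exp(-c\sqrt N)$.

Several questions remain. We have not identified the constants in (2), and our estimates are not uniform as $q\to1$, where the two regimes should join. We have also treated only bond dilution. The simulations [3–5] dilute the sites, and a relaxation time growing exponentially with $N$ is reported in [5] at the threshold. We expect the scale $N^3$ and the function $\Phi$ to apply there as well, but this is not proved here.
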